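\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Bsw}{\mathcal{B}^{\mathrm{sw}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\pf}{\noindent\textsc{Proof.} }
\newcommand{\fin}{\hfill$\Box$\medskip}

\title{Minimax testing in an inverse problem\\ whose operator switches within a dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marteau and Sapatinas studied tests of $\theta=\theta^0$ from the observations $y_k=b_k\theta_k+\epsilon\,\xi_k$, $1\le k\le m$, when the singular values $(b_k)$ form an unknown member of a finite dictionary. We ask what happens if the member in force may change from one block of coordinates to the next. We compute the non-asymptotic minimax separation radius, up to constants, for each individual dictionary, null signal and noise level. The formula is explicit. It covers two members with arbitrary blocks, and any number $N$ of members with blocks of size one. Switching is free when the members are very close or very far apart, and has a polynomial cost in between. With blocks of size one and singular values of order one, the largest possible squared radius is of order $\epsilon^2m^{1-1/(2N)}/\min(N,\ln m)$, uniformly in $N$ and $m$. For smoothness $\sigma$ and degree of ill-posedness $\tau$, a fixed dictionary and a fixed null signal can produce the squared rate $\epsilon^{4\sigma/(2\sigma+2\tau+1-1/(2N))}$. This is the classical testing rate for $N=1$, and its exponent tends to that of estimation as $N$ grows.
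\end{abstract}

\section{Introduction}

Consider the Gaussian regression model (GRM)
\begin{equation}
y_k=b_k\theta_k+\epsilon\,\xi_k,\qquad k\in\mathbb{N}_m=\{1,\dots,m\}.
\label{eq:model}
\end{equation}
The signal $\theta$ is unknown, the $b_k$ are positive, $\epsilon>0$ is known, and the $\xi_k$ are independent $\mathcal N(0,1)$ variables. A linear inverse problem in white noise takes this form once it is expanded in the singular bases of its operator, the $b_k$ being the singular values. With $\mathbb N$ in place of $\mathbb N_m$, one obtains the Gaussian sequence model (GSM).

For known $b$, the hypothesis $\theta=\theta^0$ can be tested against $\|\theta-\theta^0\|\ge r$ exactly when $r^2$ is at least of order $\epsilon^2(\sum_kb_k^{-4})^{1/2}$; see \cite{Baraud,LLM}, and \cite{ISS} for the GSM. Noisy measurements of $b$ are treated in \cite{Kroll,MS17,SJ}. Marteau and Sapatinas \cite{MS} introduced another kind of uncertainty: $b$ is only known to lie in a finite dictionary $\B$. For $|\B|=2$, they found that the usual radius remains valid, provided $b\theta$ is separated from the images of $\theta^0$ under both members. This proviso can be dropped when a certain divergence between the members is small, a situation they call homogeneous.

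In \cite{MS}, one member accounts for all the data. This may fail when the data consist of several images, each with its own blur, or of several frequency bands recorded under different conditions. \emph{What does it cost if the operator is allowed to switch between the members of the dictionary?}

To make this precise, fix a known partition of $\mathbb N_m$ into blocks $I_1,\dots,I_L$, and a dictionary $\B$ of at most $N$ positive sequences. Let $\Bsw$ be the set of sequences that agree, on each block, with some member of $\B$. (The index $k$ labels fixed singular vectors, so these sequences need not be monotone.) Fix also a positive reference sequence $b^\star$, and put
\begin{equation}
w_k=(b_k^\star)^{-2},\qquad \rho_\epsilon^2=\epsilon^2\Big(\sum_{k}w_k^2\Big)^{1/2},\qquad
d^2(\mu)=\min_{\bar b\in\Bsw}\sum_k w_k(\mu_k-\bar b_k\theta_k^0)^2 .
\label{eq:d}
\end{equation}
For an unknown $b\in\Bsw$, we test
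\[
H_0:\ \theta=\theta^0\qquad\text{against}\qquad H_1:\ d(b\theta)\ge r .
\]
Our general formulas need no relation between $b^\star$ and $\B$. If all the members are within a constant factor of $b^\star$, then $d(b\theta)$ is within a constant factor of $\min_{\bar b}\|\bar b^{-1}(b\theta-\bar b\theta^0)\|$. For $L=1$, the alternative is then, up to constants, the set $\Theta_{1,b}\cap\Theta_{2,b}$ of \cite{MS}.

Let $\alpha,\beta>0$ satisfy $\alpha+\beta<1$. The minimax radius $r_\epsilon$ is the infimum of those $r$ for which some test $\Delta=\Delta(y)\in\{0,1\}$ has
\begin{itemize}
\item Type I error probability $\PP_{\theta^0,b}(\Delta=1)\le\alpha$ for all $b\in\Bsw$;
\item Type II error probability $\PP_{\theta,b}(\Delta=0)\le\beta$ for all $b\in\Bsw$ and $\theta$ with $d(b\theta)\ge r$.
\end{itemize}
The set $\Bsw$ has up to $N^L$ elements. Applied to a dictionary of this size, the union bounds of \cite[Section 3]{MS} inflate $\rho_\epsilon^2$ by a factor at least of order $\sqrt L$. For $L=m$ and polynomially decaying singular values, this is no better than estimating $\theta$. We shall see that the true factor ranges from $1$ to $L^{1/2-1/(2N)}$, and that it is not monotone in the distance between the members.

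The closest earlier work in terms of method concerns Gaussian mixtures. Squares of polynomials vanishing at the atoms appear in Lindsay \cite{Lindsay}. Heinrich and Kahn \cite{HK} and Wu and Yang \cite{WY} obtained the rate $n^{-1/(4N-2)}$ for estimating an $N$-atomic mixing law from $n$ observations. Our exponent $1/(2N)$ comes from a similar count of moments, and we borrow from \cite{WY} the use of Gauss quadrature and of majorants built by Hermite interpolation. The effect of the spacing of the atoms is studied in \cite{WY,NLRH}, and sample sizes for telling a ``graded'' mixture from a finite one in \cite{DC}. Combining unbiased estimation of a smooth approximation with moment matching goes back to \cite{LNS}; see also \cite{CL} and, for tolerant testing, \cite{KMWB}.

Finally, Polyanskiy and Wu \cite{PW}, following \cite{DL}, showed that the risk of estimating a separable functional is governed by a $\chi^2$ modulus of continuity, defined as a supremum over pairs of priors. Our main step amounts to a closed-form evaluation of the corresponding testing modulus for \emph{every} finite subset of the line, with no assumption on its spacing. We know of no earlier formula of this kind.

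Section \ref{s:two} treats two members. Section \ref{s:general} contains the general formula, the least favourable dictionaries and the rates in the GSM. All proofs are in Section \ref{s:proofs}. Unless otherwise stated, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha$, $\beta$ and $N$.

\section{Minimax bounds for two members}
\label{s:two}

\subsection{The separation radius}

Let $\B=\{b^{(1)},b^{(2)}\}$. Each block is summarized by two numbers,
\[
D_l=\sum_{k\in I_l}w_k\big(b_k^{(1)}-b_k^{(2)}\big)^2(\theta_k^0)^2,
\qquad
\delta_l^2=\epsilon^{-2}\sum_{k\in I_l}\big(b_k^{(1)}-b_k^{(2)}\big)^2(\theta_k^0)^2 .
\]
The first is the share of the block in the divergence of \cite{MS}, normalized by $b^\star$. The second is the signal-to-noise ratio for deciding which member acts on the block.

\begin{proposition}
\label{prop:two}
For every dictionary with two members, every partition, every $\theta^0$ and every $\epsilon>0$,
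\begin{equation}
r_\epsilon^2\ \asymp\ \rho_\epsilon^2+\min_{H\subset\{1,\dots,L\}}\bigg\{\sum_{l\in H}D_l+\Big(\sum_{l\notin H}\frac{D_l^2}{\delta_l^8}\Big)^{1/2}\bigg\},
\label{eq:two}
\end{equation}
where blocks with $\delta_l=0$ are left out of both sums. The constants depend only on $\alpha$ and $\beta$.
\end{proposition}

The proof is given in Section \ref{s:pf-two}.

\subsection{Discussion}

The minimum in (\ref{eq:two}) divides the blocks into a homogeneous part $H$ and a non-homogeneous part. On a block of $H$, one treats the two members as equal and pays the bias $D_l$. On the other blocks, one removes this bias, even though $\delta_l$ may be far too small for the active member to be identified. To see how, place the two images of $\theta^0$ at $0$ and $\delta\le1$ on a line, in units of $\epsilon$. The function $x^2(x-\delta)^2/\delta^2$ vanishes at both images and dominates a multiple of the squared distance to them. Near the images, its unbiased estimator has standard deviation of order $\delta^{-2}$. This accounts for the second sum.

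For $L=1$, the minimum is at most $D_1/\delta_1^2\le\rho_\epsilon^2$, and we recover the radius of \cite{MS}. At the other extreme, take $L=m$, $b^\star_k=1$ and $\delta_l=\delta$ for all $l$. Then
\[
\frac{r_\epsilon^2}{\epsilon^2}\asymp
\begin{cases}
\sqrt m, & \delta\le m^{-1/4},\\
m\delta^2, & m^{-1/4}\le\delta\le m^{-1/8},\\
\sqrt m\,\delta^{-2}, & m^{-1/8}\le\delta\le1,\\
\sqrt m, & \delta\ge1 .
\end{cases}
\]
The first line is the homogeneous regime of \cite{MS}. Their non-homogeneous regime splits into three. The squared radius rises to $\epsilon^2m^{3/4}$, and then falls back to its value for a known operator. In the last regime, protection against $2^m$ different null distributions costs only a constant factor.

\section{Extension to larger dictionaries}
\label{s:general}

\subsection{The radius of a given dictionary}

Let $A_l=\{(b_k\theta_k^0/\epsilon)_{k\in I_l}:b\in\B\}$ be the set of normalized images of $\theta^0$ on the block $I_l$.

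\medskip
\noindent\textbf{Assumption A.} \textit{Each set $A_l$ is contained in an affine line of $\R^{I_l}$.}
\medskip

This holds for every dictionary if the blocks have size one. It holds for every partition if $|\B|=2$, or more generally if all the members are mixtures of two given sequences. Let $u_l$ be a unit vector along the line, and put
\[
T_l=\{\langle a,u_l\rangle:a\in A_l\}\subset\R,\qquad v_l=\sum_{k\in I_l}w_ku_{l,k}^2 .
\]

Write $\psi(z)=\min(1,z^2)$. Given a finite nonempty set $T\subset\R$ and $t\in\,]0,1]$, choose any nonempty $S\subset T$ that maximizes
\begin{equation}
t^{-|S|}\prod_{c,c'\in S,\ c<c'}\psi(c-c').
\label{eq:fekete}
\end{equation}
This is a penalized version of the classical Fekete points. It selects the members that are worth keeping apart at precision $t$. With $P_c=\prod_{c'\in S\setminus\{c\}}\psi(c-c')$, define
\begin{equation}
\omega_T(t)=\max_{c\in S}\ \frac1{P_c}\min\Big\{t,\ \min_{c'\in S\setminus\{c\}}\psi(c-c')P_{c'}\Big\},\qquad\omega_T(0)=0.
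\label{eq:omega}
\end{equation}
In particular, $\omega_T(t)=t$ if $S$ is a single point. Our main result, proved in Section \ref{s:pf-main}, is the following.

\begin{proposition}
\label{prop:main}
Under Assumption A, for every $\epsilon>0$,
\begin{equation}
r_\epsilon^2\ \asymp\ R_\epsilon:=\rho_\epsilon^2+\epsilon^2\sup\Big\{\sum_{l=1}^Lv_l\,\omega_{T_l}(t_l):\ t_l\ge0,\ \sum_{l=1}^Lt_l^2\le1\Big\}.
\label{eq:main}
\end{equation}
The constants depend only on $\alpha$, $\beta$ and $N$.
\end{proposition}

For $N$ points whose mutual distances are all of order $\delta$, one finds $\omega_T(t)\asymp t+\min(\delta^2,t\delta^{2-2N})$ (Lemma \ref{lem:even}). In general, different scales interact. For instance, let $T=\{0,h_1,h_2,h_2+h_0\}$ with $h_0\ll h_1\ll h_2\ll1$ and $h_0h_2\ll h_1^2$. For $h_0^2h_2^6\le t\ll h_0^2h_2^4$, we have $S=T$ and $\omega_T(t)\asymp(h_0h_2/h_1)^2$. This plateau is not of the order of any squared distance between points of $T$.

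We now describe a test attaining (\ref{eq:main}). Let $d_T(x)$ be the distance from $x\in\R$ to $T$. Given $z\in\R$, take independent $\mathcal N(0,N+1)$ variables $Z_0,\dots,Z_N$ with average $\bar Z$, and form the $N+1$ variables $z+Z_j-\bar Z$. Call one of them $Y_*$, and assign a different one, $Y_a$, to each $a\in T$. Put
\[
X_a=1-\sqrt2\exp\Big(-\frac{(Y_a-a)^2}{2N+2}\Big)
\]
and
\begin{equation}
G_{T,t}(z)=\E\bigg[\omega_T(t)\Big(\frac1t\prod_{c\in S}X_c+\sum_{c\in S}\frac1{P_c}\prod_{c'\in S\setminus\{c\}}X_{c'}\Big)+d_T(Y_*)^2\prod_{a\in T}X_a\bigg].
\label{eq:G}
\end{equation}
The expectation is over the $Z_j$, so $G_{T,t}$ is a deterministic function. Next, let $W_l=\mathrm{diag}(w_k,k\in I_l)$, let $\Pi_l$ be the orthogonal projection onto $u_l^\perp$, and let $M_l=\Pi_lW_l\Pi_l$. With $y^{(l)}=(y_k/\epsilon)_{k\in I_l}$ and any $a_l\in A_l$, set
\begin{equation}
Q_l=\big\langle M_l(y^{(l)}-a_l),y^{(l)}-a_l\big\rangle-\mathrm{tr}\,M_l,\qquad
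U=\sum_{l=1}^L\Big(Q_l+v_l\,G_{T_l,t_l}\big(\langle y^{(l)},u_l\rangle\big)\Big).
\label{eq:U}
\end{equation}
The test rejects when $\epsilon^2U$ exceeds a suitable multiple of $R_\epsilon$. The $t_l$ are specified in Section \ref{s:pf-main}.

\subsection{Least favourable dictionaries}

Without Assumption A, we do not have a formula for each dictionary, since our lower bound rests on one-dimensional quadrature. The worst case can nevertheless be determined for every partition.

\begin{proposition}
\label{prop:worst}
Let $\bar w_l=\max_{k\in I_l}w_k$. For every partition and every $\epsilon>0$,
\[
\sup_{|\B|\le N,\ \theta^0}r_\epsilon^2\ \asymp\ \rho_\epsilon^2+\epsilon^2\Big(\sum_{l=1}^L\bar w_l^{\,2N/(2N-1)}\Big)^{1-1/(2N)} .
\]
\end{proposition}

So far the constants depend on $N$. For blocks of size one, we can also identify the order of this dependence in the worst case.

\begin{proposition}
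\label{prop:uniform}
Let $L=m\ge2$ and $b_k^\star=k^{-\tau}$ with $\tau\ge0$. For every $N\ge1$,
\[
\sup_{|\B|\le N,\ \theta^0}r_\epsilon^2\ \asymp\ \epsilon^2\,\frac{m^{2\tau+1-1/(2N)}}{\min(N,\ln m)},
\]
with constants that depend only on $\alpha$, $\beta$ and $\tau$.
\end{proposition}

The proofs are in Sections \ref{s:pf-worst} and \ref{s:pf-uniform}. Both lower bounds use dictionaries whose members are multiples of $b^\star$ by factors arbitrarily close to $1$. Proposition \ref{prop:uniform} shows that the difficulty saturates at about $\ln m$ members. However large the dictionary, the squared radius stays a factor of order $\ln m$ below the estimation risk $\epsilon^2m^{2\tau+1}$.

\subsection{Rates in the sequence model}

The least favourable null signals above depend on $\epsilon$. We now show that the loss also occurs in a fixed problem as $\epsilon\to0$. Consider the GSM with blocks of size one, $b_k^\star=k^{-\tau}$, $\tau\ge0$, and $|\B|=N\ge2$. Assume that, for some $s>1/2$ and all distinct $b,\bar b\in\B$,
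\begin{equation}
b_k\asymp k^{-\tau},\qquad|b_k-\bar b_k|\,|\theta_k^0|\asymp k^{-\tau-s}.
\label{eq:poly}
\end{equation}
An example is $b_k^{(j)}=jk^{-\tau}$, $1\le j\le N$, with $\theta_k^0=k^{-s}$. In the definition of $r_\epsilon$, restrict the alternative by the smoothness condition $\sum_kk^{2\sigma}(\theta_k-\theta_k^0)^2\le1$, where $\sigma>0$.

\begin{proposition}
\label{prop:gsm}
Let $\bar\sigma=\max(\sigma,s-1/2)$. As $\epsilon\to0$, with constants independent of $\epsilon$,
\[
r_\epsilon^2\ \asymp\ \epsilon^{\frac{8\sigma}{4\sigma+4\tau+1}}+\epsilon^{\frac{8N\bar\sigma}{4\bar\sigma+4N\tau+4(N-1)s+1}} .
\]
In particular, $r_\epsilon^2\asymp\epsilon^{4\sigma/(2\sigma+2\tau+1-1/(2N))}$ when $s=\sigma+1/2$.
\end{proposition}

The proof is in Section \ref{s:pf-gsm}. The first term is the rate for a known operator \cite{ISS,LLM}. The second term is of strictly larger order if and only if
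\[
\sigma+\frac14\ <\ s\ <\ \frac12+\sigma\,\frac{4\tau+2-1/N}{4\tau+1}.
\]
Thus switching is harmless for null signals that are either rough enough or smooth enough. For $s=\sigma+1/2$, the exponent tends, as $N$ grows, to that of the estimation rate $\epsilon^{4\sigma/(2\sigma+2\tau+1)}$ (see \cite{Cavalier}).

\section{Proofs and technical results}
\label{s:proofs}

Except in Section \ref{s:pf-gsm}, we rescale so that $\epsilon=1$, and write $r$, $\rho$, $R$ for $r_\epsilon$, $\rho_\epsilon$, $R_\epsilon$. We observe $y\sim\mathcal N(\mu,I_m)$, where $\mu=b\theta$ can be any vector, and $H_0$ states that $\mu\in A_1\times\dots\times A_L$. Note that $v_l\le\bar w_l$ and $\sum_l\bar w_l^2\le\rho^4$. The standard normal density is denoted by $\varphi$, and $\nu(f)$ stands for $\int f\,d\nu$.

\subsection{Properties of $\omega_T$}

Fix $T$ with $1\le|T|\le N$ and $t\in\,]0,1]$. Let $S$ maximize (\ref{eq:fekete}), write $\omega=\omega_T(t)$, and define
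\[
F(x)=\frac1t\prod_{c\in S}\psi(x-c)+\sum_{c\in S}\frac1{P_c}\prod_{c'\in S\setminus\{c\}}\psi(x-c').
\]

\begin{lemma}
\label{lem:F}
\begin{enumerate}
\item[(i)] $P_c\ge t$ for all $c\in S$, and $F\le N+1$ on $T$.
\item[(ii)] $\min(1,d_T(x)^2)\le4^N\omega F(x)$ for all $x\in\R$.
\item[(iii)] There are $c\in S$ and $x\in\,]c,c+1/2]$ such that $d_T(x)^2\gtrsim\omega F(x)$.
\item[(iv)] $t\lesssim\omega\lesssim t^{1/N}$.
\end{enumerate}
\end{lemma}

\pf (i) If $|S|=1$, then $P_c=1$. Otherwise, deleting $c$ multiplies (\ref{eq:fekete}) by $t/P_c$, so $P_c\ge t$. On $S$ we have $F=1$. For $a\in T\setminus S$, the terms of $F(a)$ are the factors by which (\ref{eq:fekete}) changes when $a$ is added to $S$ or substituted for one of its points. Each is therefore at most $1$.

(ii) Let $c$ be a point of $S$ nearest to $x$. For $c'\in S$ we have $|c-c'|\le2|x-c'|$, hence $\psi(x-c')\ge\psi(c-c')/4$. Keeping either the first term of $F$ or the term indexed by some $c'\ne c$, we obtain
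\[
F(x)\ge4^{-N}\psi(x-c)\,P_c\max\Big\{\frac1t,\ \max_{c'\ne c}\frac1{\psi(c-c')P_{c'}}\Big\}\ge4^{-N}\frac{\psi(x-c)}{\omega}.
\]
Since $|x-c|\ge d_T(x)$, the claim follows.

(iii) Let $c$ attain the maximum in (\ref{eq:omega}), and let $g=\min(1,\min_{c'\in S\setminus\{c\}}|c-c'|)$. We first check that
\begin{equation}
\omega\le4^Ng^2 .
\label{eq:gap}
\end{equation}
If $g=1$, this follows from $\omega\le t/P_c\le1$. Otherwise, let $c'$ be a nearest neighbour of $c$ in $S$. Then $|c'-c''|\le2|c-c''|$ for every $c''\in S\setminus\{c,c'\}$. Hence $P_{c'}\le4^NP_c$, and $\omega\le g^2P_{c'}/P_c$ gives (\ref{eq:gap}).

The intervals of radius $g/(8N)$ centred at the points of $T\setminus\{c\}$ have total length less than $g/4$. So there is $x\in[c+g/4,c+g/2]$ with $d_T(x)\ge g/(8N)$. For this $x$, we have $\psi(x-c)\le g^2$ and $\psi(x-c')\le4\psi(c-c')$ for $c'\in S\setminus\{c\}$. Therefore
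\[
F(x)\le4^N\Big(1+\frac{g^2P_c}{t}+\sum_{c'\ne c}\frac{g^2P_c}{\psi(c-c')P_{c'}}\Big)\le4^N\Big(1+\frac{Ng^2}{\omega}\Big)\lesssim\frac{d_T(x)^2}{\omega},
\]
where the last step uses (\ref{eq:gap}).

(iv) By (i), $F\le(N+1)/t$ everywhere. Applying (ii) at a point with $d_T(x)\ge1$ gives $\omega\gtrsim t$. With $c$ and $g$ as in (iii), $\omega\le t/P_c\le tg^{2-2N}$. Together with (\ref{eq:gap}), this gives $\omega^N\lesssim t$.\fin

\begin{lemma}
\label{lem:even}
Assume that $|T|=N\ge2$ and that all distances between distinct points of $T$ lie in $[\delta/\kappa,\kappa\delta]$. Then $\omega_T(t)\asymp t+\min(\delta^2,t\delta^{2-2N})$, with constants depending only on $N$ and $\kappa$.
\end{lemma}

\pf If $\delta\ge1$, all the $\psi(c-c')$ are of order $1$, and both sides are of order $t$. Let $\delta<1$ and $q=|S|$. Then $t\le P_c\asymp\delta^{2q-2}$. If $q<N$, adding a point does not increase (\ref{eq:fekete}), so $\delta^{2q}\lesssim t$. For $q=1$ we thus have $\omega=t\gtrsim\delta^2$, as required. For $q\ge2$ we have $t\lesssim\delta^2$ and $\omega\asymp\min(\delta^2,t\delta^{2-2q})$. This is the claim if $q=N$. If $2\le q<N$, both sides are of order $\delta^2$.\fin

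\subsection{A statistic and a pair of priors}

\begin{lemma}
\label{lem:stat}
Let $z\sim\mathcal N(x,1)$ and $G=G_{T,t}(z)$. Then
\[
\E G\gtrsim d_T(x)^2,\qquad\Var\,G\lesssim(\omega/t)^2+d_T(x)^2,\qquad\text{and}\qquad\E G\lesssim\omega\ \text{ if }x\in T.
\]
\end{lemma}

\pf A covariance computation shows that the variables $z+Z_j-\bar Z$ are independent with law $\mathcal N(x,N+1)$. Hence the $X_a$ are independent, $|X_a|\le1$, and
\[
\E X_a=1-\exp\Big(-\frac{(x-a)^2}{4N+4}\Big)\asymp\psi(x-a).
\]
Write the bracket in (\ref{eq:G}) as $\omega\hat F+VB$, with $V=d_T(Y_*)^2$ and $B=\prod_{a\in T}X_a$. As $G$ is its conditional expectation given $z$, it has the same mean and no larger variance.

We have $\E\hat F\asymp F(x)$. The mean $\E[VB]=\E V\,\E B$ is nonnegative and vanishes for $x\in T$. If $d_T(x)\ge1$, then $\E B\gtrsim1$ and
\[
\E V\ge\tfrac14d_T(x)^2\,\PP(|Y_*-x|\le1/2)\gtrsim d_T(x)^2 .
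\]
Both bounds on $\E G$ now follow from Lemma \ref{lem:F}(i)--(ii).

For the variance, note that $|\hat F|\le(N+1)/t$, and write
\[
VB-d_T(x)^2=\big(V-d_T(x)^2\big)B+d_T(x)^2(B-1).
\]
Since $d_T$ is $1$-Lipschitz, the first term has second moment $\lesssim1+d_T(x)^2$. Since $|B-1|\le\min\{2,\sum_a(1-X_a)\}$, the second has second moment at most $2Nd_T(x)^4\exp(-d_T(x)^2/(4N+4))\lesssim1$. Finally, $1\lesssim\omega/t$ by Lemma \ref{lem:F}(iv).\fin

The next lemma shows that this trade-off between bias and variance cannot be improved. It adapts the classical Chebyshev--Markov construction of a measure with given moments and a heavy atom at a prescribed point.

\begin{lemma}
\label{lem:prior}
There are probability measures $\pi$ on $T$ and $\nu$ on $\{d_T\le6\}$ such that
\[
\nu(d_T^2)\gtrsim\omega\qquad\text{and}\qquad\chi^2(\nu*\varphi\,\|\,\pi*\varphi)\lesssim t^2 .
\]
\end{lemma}

\pf Take $c$ and $x$ from Lemma \ref{lem:F}(iii), and translate so that $c=0$. Let $S'=S\cap[-2,2]$, $q=|S'|$, and let $\pi$ be uniform on $S'$. Let $P(z)=\prod_{a\in S'}(z-a)$, and let $\ell_a$, $a\in S'$, be the Lagrange polynomials of $S'$. We have $\psi(x-a)=1$ for $a\in S\setminus S'$. For $a\in S'$, we have $(x-a)^2\le16\psi(x-a)$ and $\prod_{a'\in S'\setminus\{a\}}(a-a')^2\ge P_a$. It follows that
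\[
t^{-1}P(x)^2+\sum_{a\in S'}\ell_a(x)^2\le16^NF(x).
\]
Put $\eta=(2N16^NF(x))^{-1}$, so that $\eta P(x)^2\le t$, and define $\mathcal L(p)=\pi(p)-\eta p(x)$. Let $\mathcal P$ be the space of real polynomials of degree less than $q$. For $p\in\mathcal P$, Lagrange's formula and the Cauchy--Schwarz inequality give $p(x)^2\le q\,\pi(p^2)\sum_a\ell_a(x)^2$. Hence
\begin{equation}
\eta\,p(x)^2\le\tfrac12\pi(p^2)\le\mathcal L(p^2).
\label{eq:pos}
\end{equation}

In particular, $(p,\tilde p)=\mathcal L(p\tilde p)$ is an inner product on $\mathcal P$. Define a symmetric operator $J$ on $\mathcal P$ by $(Jp,\tilde p)=\mathcal L(zp\tilde p)$. By (\ref{eq:pos}), $|\mathcal L(zp^2)|\le3\pi(p^2)\le6\mathcal L(p^2)$. So the spectral measure $\nu'$ of $J$ at the vector $1$ is a positive measure on $[-6,6]$. Since $J^j1=z^j$ for $j<q$, the measure $\nu'$ agrees with $\mathcal L$ on polynomials of degree less than $2q$.

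Let $\nu$ be $\nu'$ plus an atom of mass $\eta$ at $x$. Then $\nu$ and $\pi$ have the same moments of orders $0,\dots,2q-1$, and $\nu(d_T^2)\ge\eta\,d_T(x)^2\gtrsim\omega$.

To control the higher moments, let $p=P(J)1\in\mathcal P$. Since also $p=p(J)1$, and $P$ vanishes on $S'$,
\[
\nu'(P^2)=(p,p)=\nu'(Pp)=\mathcal L(Pp)=-\eta P(x)p(x)\le\sqrt t\,(p,p)^{1/2},
\]
by (\ref{eq:pos}). Hence $\nu'(P^2)\le t$ and $\nu(P^2)\le2t$. For $j\ge2q$, let $H_j$ be the polynomial of degree less than $2q$ that interpolates $z^j$ and its derivative on $S'$. The remainder formula gives, on $[-6,6]$,
\[
|z^j-H_j(z)|\le\binom j{2q}6^{j-2q}P(z)^2\le12^jP(z)^2 .
\]
As $\nu(H_j)=\pi(H_j)=\pi(z^j)$, we get $|\nu(z^j)-\pi(z^j)|\le2t\cdot12^j$. Finally, $\pi*\varphi\ge\varphi/N$ because $0\in S'$, and
\begin{equation}
\int\frac{(\nu*\varphi-\pi*\varphi)^2}{\varphi}=\iint e^{zz'}\,d(\nu-\pi)(z)\,d(\nu-\pi)(z')=\sum_{j\ge0}\frac{(\nu(z^j)-\pi(z^j))^2}{j!}.
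\label{eq:chi}
\end{equation}
The last sum is $\lesssim t^2$, which proves the lemma.\fin

\subsection{Proof of Proposition \ref{prop:main}}
\label{s:pf-main}

Write $\omega_l=\omega_{T_l}$.

\subsubsection{The upper bound}

Let $t_l'$ be the largest $t\in\{1,1/2,1/4,\dots\}$ such that $v_l\omega_l(t)>2Rt^2$. It exists by Lemma \ref{lem:F}(iv), and $t_l'\le1/2$ because $v_l\omega_l(1)\le R$. We claim that $\sum_l(t_l')^2\le1$. Otherwise, some subfamily would have $\sum(t_l')^2\in[1/2,1]$. Using it in (\ref{eq:main}) would give $R\ge\sum v_l\omega_l(t_l')>R$.

Take $t_l=2t_l'$ in (\ref{eq:U}). Then $v_l\omega_l(t_l)\le2Rt_l^2$ and $\sum_lt_l^2\le4$, so
\begin{equation}
\sum_lv_l\omega_l(t_l)\le8R,\qquad\sum_l\Big(\frac{v_l\omega_l(t_l)}{t_l}\Big)^2\le16R^2 .
\label{eq:budget}
\end{equation}

Let $\mu^{(l)}$ be the restriction of $\mu$ to $I_l$, $x_l=\langle\mu^{(l)},u_l\rangle$ and $z_l=\Pi_l(\mu^{(l)}-a_l)$. The vector $z_l$ does not depend on the choice of $a_l\in A_l$. We have $\E Q_l=\langle W_lz_l,z_l\rangle$ and
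\[
\Var\,Q_l=2\,\mathrm{tr}\,M_l^2+4\|M_lz_l\|^2\le2\sum_{k\in I_l}w_k^2+4\rho^2\,\E Q_l .
\]
For $a\in A_l$, we have $\mu^{(l)}-a=z_l+(x_l-\langle a,u_l\rangle)u_l$. With Lemma \ref{lem:stat}, this gives
\[
d^2(\mu)\le2\sum_l\big(\E Q_l+v_l\,d_{T_l}(x_l)^2\big)\lesssim\E U .
\]
The same lemma, (\ref{eq:budget}) and the independence of the blocks show that $\Var\,U\lesssim R^2+R\,\E U$ for every $\mu$, and that $\E U\lesssim R$ under $H_0$. By Chebyshev's inequality, the test $\mathbf 1\{U>CR\}$ has level $\alpha$ for a large constant $C$. If $d^2(\mu)$ is a large enough multiple of $R$, then $\E U\ge2CR$ and
\[
\PP(U\le CR)\le\frac{4\,\Var\,U}{(\E U)^2}\le\beta .
\]
Hence $r^2\lesssim R$.

\subsubsection{Two generic facts}

Let $\gamma=(1-\alpha-\beta)/3$. Consider two priors on $\mu$. Assume that the first is carried by $H_0$, that the second gives mass at least $1-\gamma$ to the alternative $\{d^2\ge\varrho\}$, and that the $\chi^2$ divergence between the resulting laws of $y$ is at most $\gamma^2$. Their total variation distance is then at most $\gamma$. So every $\alpha$-level test has maximal Type II error probability at least $1-\alpha-2\gamma>\beta$, and $r^2\ge\varrho$.

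Next, let $T^{(k)}=\{b_k\theta_k^0:b\in\B\}$. For any partition, $d^2(\mu)\ge\sum_kw_k\,d_{T^{(k)}}(\mu_k)^2$. Suppose that there are numbers $s_k>0$ such that, under a prior, each event $E_k=\{d_{T^{(k)}}(\mu_k)<s_k\}$ has probability at most $\gamma/2$. Markov's inequality for $\sum_kw_ks_k^2\mathbf 1_{E_k}$ yields
\begin{equation}
\PP\Big(d^2(\mu)\ge\frac12\sum_kw_ks_k^2\Big)\ge1-\gamma .
\label{eq:markov}
\end{equation}

\subsubsection{The lower bound}
\label{s:lower}

We first show that $r^2\gtrsim\rho^2$, without using Assumption A. Fix a null mean, and perturb its coordinates by independent centred Gaussian variables with variances $\varsigma_k^2=\eta w_k/\rho^2$. The $\chi^2$ divergence is
\[
\prod_k(1-\varsigma_k^4)^{-1/2}-1\le(1-\eta^2)^{-1/2}-1,
\]
which is at most $\gamma^2$ for a small constant $\eta$. As $|T^{(k)}|\le N$, (\ref{eq:markov}) applies with $s_k=\gamma\varsigma_k/(2N)$, and $\sum_kw_ks_k^2\gtrsim\rho^2$.

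Now let $\sum_lt_l^2\le1$, and take $\pi_l,\nu_l$ from Lemma \ref{lem:prior} for $(T_l,t_l)$. If $t_l=0$, let $\nu_l=\pi_l$ be any law on $T_l$. Place $\mu^{(l)}$ on the line containing $A_l$. Draw the coordinates $x_l=\langle\mu^{(l)},u_l\rangle$ independently, from $\pi_l$ under the first prior and from $(1-\eta)\pi_l+\eta\nu_l$ under the second. The $\chi^2$ divergence is at most $\prod_l(1+C\eta^2t_l^2)-1$, which is at most $\gamma^2$ for all $\eta$ below some constant. Under the second prior, $d^2(\mu)=\sum_lv_l\,d_{T_l}(x_l)^2$ satisfies
\begin{equation}
\E\,d^2(\mu)=\eta\sum_lv_l\,\nu_l(d_{T_l}^2)\gtrsim\eta\sum_lv_l\omega_l(t_l),\qquad
\Var\,d^2(\mu)\le36\max_{l:\,t_l>0}v_l\cdot\E\,d^2(\mu).
\label{eq:conc}
\end{equation}
Recall that $v_l\le\rho^2$. If $\E\,d^2(\mu)\ge144\rho^2/\gamma$, Chebyshev's inequality shows that $d^2(\mu)\ge\frac12\E\,d^2(\mu)$ with probability at least $1-\gamma$. Then $r^2\gtrsim\sum_lv_l\omega_l(t_l)$. Otherwise, the same bound follows from $r^2\gtrsim\rho^2$. Taking the supremum over $(t_l)$ completes the proof.\fin

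\subsection{Proof of Proposition \ref{prop:two}}
\label{s:pf-two}

If $\delta_l=0$, then $\omega_l(t)=t$. Otherwise $v_l=D_l/\delta_l^2$, and Lemma \ref{lem:even} gives
\[
v_l\omega_l(t)\asymp v_lt+\min(D_l,tK_l),\qquad K_l=D_l/\delta_l^4 .
\]
Since $\sum_lv_lt_l\le\rho^2$ for $\|t\|\le1$, Proposition \ref{prop:main} gives $r^2\asymp\rho^2+\Gamma$, where
\[
\Gamma=\sup_{t\ge0,\ \|t\|\le1}\ \sum_{l:\,\delta_l>0}\min(D_l,t_lK_l).
\]
By the Cauchy--Schwarz inequality, $\Gamma$ is at most the minimum in (\ref{eq:two}).

For the converse, we may assume that $\Gamma>0$. Put $t_l=\min\{D_l/K_l,K_l/(2\Gamma)\}$, so that $D_l\ge t_lK_l\ge2\Gamma t_l^2$. If $\|t\|>1$, the vector $t/\|t\|$ would give $\Gamma\ge2\Gamma\|t\|$, which is impossible. So $\|t\|\le1$. With $H=\{l:K_l^2>2\Gamma D_l\}$, we obtain
\[
\Gamma\ge\sum_lt_lK_l=\sum_{l\in H}D_l+\frac1{2\Gamma}\sum_{l\notin H}K_l^2 .
\]
The minimum in (\ref{eq:two}) is therefore at most $(1+\sqrt2)\Gamma$.\fin

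\subsection{Proof of Proposition \ref{prop:worst}}
\label{s:pf-worst}

Let $p=2N/(2N-1)$, $\Gamma=(\sum_l\bar w_l^p)^{1/p}$ and $t_l^2=(\bar w_l/\Gamma)^p$. Then $\sum_lt_l^2=1$ and $\bar w_lt_l^{1/N}=\Gamma t_l^2$.

For the upper bound, let $E_l$ be the span of the differences of points of $A_l$, and let $n<N$ be its dimension. If $n\ge1$, fix $Nn$ unit vectors of $\R^n$, any $n$ of which are linearly independent, and carry them to $E_l$ by an isometry. Call this family $\mathcal U_l$; it is empty if $n=0$. There is $c>0$, depending only on $N$, such that for each $z\in E_l$ at most $n-1$ of these vectors satisfy $|\langle u,z\rangle|<c\|z\|$. So one of them satisfies the reverse inequality for the projections onto $E_l$ of all the vectors $\mu^{(l)}-a$, $a\in A_l$.

Define $Q_l$ by (\ref{eq:U}), with $\Pi_l$ now the projection onto $E_l^\perp$, and let $T_{l,u}=\{\langle a,u\rangle:a\in A_l\}$. The preceding observation gives
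\[
d^2(\mu)\lesssim\sum_l\Big(\E Q_l+\bar w_l\sum_{u\in\mathcal U_l}d_{T_{l,u}}\big(\langle\mu^{(l)},u\rangle\big)^2\Big).
\]
In $U$, replace the term $v_lG_{T_l,t_l}$ by $\bar w_l\sum_{u\in\mathcal U_l}G_{T_{l,u},t_l}(\langle y^{(l)},u\rangle)$. By Lemma \ref{lem:F}(iv), $\bar w_l\,\omega_{T_{l,u}}(t_l)\lesssim\Gamma t_l^2$. So the analogue of (\ref{eq:budget}) holds, up to constants, with $R$ replaced by $\rho^2+\Gamma$. The rest of the upper bound in Section \ref{s:pf-main} is unchanged.

For the lower bound, the case $N=1$ is covered by $r^2\gtrsim\rho^2\ge\Gamma$. For $N\ge2$, take the members $(1+j\zeta)b^\star$, $1\le j\le N$, with any $\zeta>0$. In each block, let $\theta^0$ vanish except at one coordinate where $w_k=\bar w_l$. Choose its value there so that $T_l$ is an arithmetic progression with step $t_l^{1/(2N)}$. Assumption A holds with $v_l=\bar w_l$, and $\omega_l(t_l)\gtrsim t_l^{1/N}$ by Lemma \ref{lem:even}. Proposition \ref{prop:main} gives $r^2\gtrsim\rho^2+\Gamma$.\fin

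\subsection{Proof of Proposition \ref{prop:uniform}}
\label{s:pf-uniform}

In this section no constant depends on $N$, and those in the two lemmas are absolute. Fix an even probability density $K$ in the Schwartz class whose Fourier transform $\hat K$ is supported in $[-1,1]$, and put $K_h=h^{-1}K(\cdot/h)$. For every nonempty closed set $T\subset\R$, the Lipschitz property of $d_T$ gives
\begin{equation}
h^2+d_T^2*K_h\asymp h^2+d_T^2 .
\label{eq:smooth}
\end{equation}

\begin{lemma}
\label{lem:trig}
Let $n\ge2$ be an integer and $M\ge n$. Let $\Lambda\subset\R$ be a nonempty $2\pi$-periodic set with at most $n$ points per period. There is a real trigonometric polynomial $f$ of degree at most $n$ such that $f\gtrsim d_\Lambda^2$ on $\R$, $f\lesssim M^{-2}$ on $\Lambda$, and the moduli of its coefficients sum to at most $C^n(M/n)^{2n-2}$.
\end{lemma}

\pf Between consecutive points $a<a'$ of $\Lambda$, set $g_0(x)=(x-a)^2(a'-x)^2/(a'-a)^2$. Then $g_0\asymp d_\Lambda^2$. The function $g_0$ is of class $C^2$, and $g_0''$ has total variation $\lesssim n$ over a period. Hence $g=M^{-2}+g_0*K_{1/M}$ is a trigonometric polynomial $\sum_{|j|\le M}\hat g_j\zeta^j$ in $\zeta=e^{ix}$, with $|\hat g_j|\lesssim n(1+|j|)^{-3}$. By (\ref{eq:smooth}), $g\asymp M^{-2}+d_\Lambda^2$.

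List the points of $e^{i\Lambda}$ as $\zeta_1,\dots,\zeta_n$, with repetitions if necessary. Apply Newton's interpolation formula to the Laurent polynomial $\zeta^ng$, with each listed node taken twice:
\[
\zeta^ng=p(\zeta)+q(\zeta)\prod_{j=1}^n(\zeta-\zeta_j)^2,\qquad\deg p<2n .
\]
The Newton coefficients of $p$ and the values $q(\zeta)$, $|\zeta|=1$, are divided differences of $\zeta^ng$ of order at most $2n$, at points of the unit circle. For $\zeta^k$, $k\in\mathbb Z$, such a divided difference is a sum of at most $\binom{|k|+2n}{2n}$ terms of modulus one. All these quantities are therefore bounded by
\[
B=\sum_{|j|\le M}|\hat g_j|\binom{|j|+3n}{2n}\le C_1^n\sum_{|j|\le M}\Big(1+\frac{|j|}n\Big)^{2n-3}\le C_2^n\Big(\frac Mn\Big)^{2n-2}.
\]
Take $f=\mathrm{Re}\,(\zeta^{-n}p(\zeta))+B\prod_j|\zeta-\zeta_j|^2$. Then $f\ge g$, with equality on $\Lambda$, and the moduli of its coefficients sum to at most $2\cdot4^nB$.\fin

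\begin{lemma}
\label{lem:unif}
Let $n\ge2$ be an integer, $T$ a finite nonempty set and $0<h^2\le1/n$. Assume that $|T|\le n$ or that $h^2=1/n$. There is a function $G$ of $z\sim\mathcal N(x,1)$ such that $\E G\gtrsim d_T(x)^2$ for all $x$, $\E G\lesssim h^2$ for $x\in T$, and
\[
\E G^2\le C_0^{2n}(nh^2)^{2-2n}\big(1+d_T(x)^4\big),
\]
where $C_0\ge2$ is an absolute constant.
\end{lemma}

\pf By adding and subtracting an auxiliary standard Gaussian variable, we obtain independent $Y,Y'\sim\mathcal N(x,2)$. It suffices to construct a function of $(Y,Y')$ and then to condition on $z$.

Let $f_1=(1+nd_T^2)*K_{1/\sqrt n}$. By (\ref{eq:smooth}), $f_1\asymp1+nd_T^2$. Let $\tilde K$ have Fourier transform $\hat K(u/\sqrt n)e^{u^2}$. This transform is supported in $[-\sqrt n,\sqrt n]$, and it and its first four derivatives are bounded by $C^n$. Enlarging $C$ as needed, we get $|\tilde K(x)|\le C^n/(1+x^4)$. Thus $\hat f_1=((1+nd_T^2)*\tilde K)(Y)$ is unbiased for $f_1(x)$, and $|\hat f_1|\le C^n(1+d_T(Y)^2)$. If $h^2=1/n$, the statistic $\hat f_1/n$ has the required properties.

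Now let $|T|\le n$. Take $\lambda$ uniform on $[n^{-1/2},2n^{-1/2}]$, and let $f^\lambda$ be the polynomial constructed in Lemma \ref{lem:trig} for $\Lambda=\lambda T+2\pi\mathbb Z$ and $M=\sqrt n/h$. Put $f_2(x)=n\,\E_\lambda f^\lambda(\lambda x)$. On $T$ we have $f_2\lesssim h^2$.

To bound $f_2$ from below, let $e_0=\min(d_T(x),n^{-1/2})$ and $a\in T$. If $|x-a|\le\sqrt n$, the distance from $\lambda(x-a)$ to $2\pi\mathbb Z$ is $\lambda|x-a|\ge e_0/\sqrt n$. Otherwise, $\lambda(x-a)$ is uniform on an interval of length at least $1$. This distance is then less than $e_0/(6\sqrt n)$ with probability at most $1/(2n)$. Hence $d_\Lambda(\lambda x)\ge e_0/(6\sqrt n)$ with probability at least $1/2$, and $f_2(x)\gtrsim e_0^2$.

In $f_2$, replace each $e^{ij\lambda x}$ by $e^{ij\lambda Y'+j^2\lambda^2}$. As $j^2\lambda^2\le4n$, this gives a real unbiased estimator $\hat f_2$ with $|\hat f_2|\le C^n(nh^2)^{1-n}$. Since $(1+nd_T(x)^2)e_0^2\ge d_T(x)^2$, the product $\hat f_1\hat f_2$ has the required properties.\fin

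\subsubsection{The upper bound}

The case $N=1$ is contained in Proposition \ref{prop:worst}, so let $N\ge2$. Put $e_k=d_{T^{(k)}}(\mu_k)$. Since $d^2(\mu)\le m^{2\tau}\sum_ke_k^2$, it suffices to treat $\tau=0$.

For a large constant $C$, the test that rejects when $\max_kd_{T^{(k)}}(y_k)>C\sqrt{\ln m}$ has level $\alpha/2$. It has power at least $1-\beta$ if $\max_ke_k>2C\sqrt{\ln m}$. This settles bounded values of $m$, so we may assume that $n_0=\lfloor\ln m/(2\ln(2C_0))\rfloor\ge2$. Choose
\[
n=N,\quad h^2=\frac{2C_0\,m^{-1/(2N)}}{N}\quad\text{if }N\le n_0,\qquad\qquad n=n_0,\quad h^2=\frac1{n_0}\quad\text{if }N>n_0 .
\]
In both cases Lemma \ref{lem:unif} applies to each $T^{(k)}$, and
\[
C_0^n(nh^2)^{1-n}\le h^2\sqrt m,\qquad h^2\asymp\frac{m^{-1/(2N)}}{\min(N,\ln m)}\lesssim\frac1{\ln m}.
\]
Let $U=\sum_kG_k(y_k)$ be the sum of the resulting statistics. Then $\E U\gtrsim d^2(\mu)$, and $\E U\lesssim mh^2$ under $H_0$. If $\max_ke_k\le2C\sqrt{\ln m}$, then
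\[
\Var\,U\le mh^4\Big(m+\sum_ke_k^4\Big)\lesssim(mh^2)^2+mh^2\,d^2(\mu).
\]
Reject also when $U$ exceeds a large multiple of $mh^2$. Chebyshev's inequality gives $r^2\lesssim mh^2$.

\subsubsection{The lower bound}

We use the pair of priors of \cite[Section 5]{WY}. Let $n=\min(N,\lceil\ln m\rceil)$ and $\varsigma^2=\eta\,m^{-1/(2n)}$, with $\eta\le1/2$. Let $\nu=\mathcal N(0,\varsigma^2)$, and let $\pi$ be its $n$-point Gauss quadrature, with nodes $z_1,\dots,z_n$. For small $\zeta>0$, take the members $(1+\zeta z_j)b^\star$ and $\theta_k^0=1/(\zeta b_k^\star)$. Up to a translation, each $T^{(k)}$ is then $\{z_1,\dots,z_n\}$.

The odd moments of $\pi$ and $\nu$ vanish. Their moments of order $2j$ agree for $j<n$. For all $j$, the remainder formula for Gauss quadrature gives $0\le\pi(z^{2j})\le\nu(z^{2j})=(2j-1)!!\,\varsigma^{2j}$. By Jensen's inequality, $\pi*\varphi\ge e^{-\varsigma^2/2}\varphi$. Hence (\ref{eq:chi}) yields
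\[
\chi^2(\nu*\varphi\,\|\,\pi*\varphi)\le e^{\varsigma^2/2}\sum_{j\ge n}\varsigma^{4j}\le\frac{2\eta^2}m .
\]
For a small constant $\eta$, the divergence between the $m$-fold products is at most $\gamma^2$.

The $z_j/\varsigma$ are the zeros of a solution of $u''+(n+1/2-x^2/4)u=0$. By Sturm's comparison theorem, they are more than $n^{-1/2}$ apart (see \cite[Section 6.3]{Szego}). Therefore $\sum_j\varphi(z_j/\varsigma+x)\le2\sqrt n$ for all $x$. So the $\nu$-probability of falling within $\lambda\varsigma/\sqrt n$ of a node is at most $4\lambda$. Thus (\ref{eq:markov}) applies with $s_k=\gamma\varsigma/(8\sqrt n)$, and $r^2\gtrsim m^{2\tau+1-1/(2n)}/n$. This has the announced order.\fin

\subsection{Proof of Proposition \ref{prop:gsm}}
\label{s:pf-gsm}

We restore $\epsilon$, and allow constants to depend on everything else. Put $\lambda=2N\tau+2(N-1)s$. By (\ref{eq:poly}) and Lemma \ref{lem:even} with $\delta=k^{-\tau-s}/\epsilon$,
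\begin{equation}
\epsilon^2v_k\,\omega_{T_k}(t)\asymp t\,\epsilon^2k^{2\tau}+\min\big(k^{-2s},\ t\,\epsilon^{2N}k^\lambda\big).
\label{eq:coord}
\end{equation}
Choose integers $m_0$ and $m_1$ with
\[
\epsilon^2m_0^{2\tau+1/2}\asymp m_0^{-2\sigma},\qquad\epsilon^{2N}m_1^{\lambda+1/2}\asymp m_1^{-2\bar\sigma}.
\]
The claim is that $r_\epsilon^2\asymp\varrho:=\max(m_0^{-2\sigma},m_1^{-2\bar\sigma})$.

Under the smoothness condition, the coordinates $k>m$ contribute $O(m^{-2\sigma})$ to $d^2(b\theta)$. Apply Proposition \ref{prop:main} to the first $m$ coordinates. By (\ref{eq:coord}) and the Cauchy--Schwarz inequality, for all $J\le m$,
\[
r_\epsilon^2\lesssim m^{-2\sigma}+\epsilon^2m^{2\tau+1/2}+\epsilon^{2N}J^{\lambda+1/2}+\sum_{J<k\le m}k^{-2s}.
\]
Take $J=\min(m_0,m_1)$. Take $m=J$ if $\bar\sigma=\sigma$, and $m=m_0$ otherwise. Each term is then $O(\varrho)$.

For the lower bound, let $n=m_0$ if $\varrho=m_0^{-2\sigma}$, and $n=m_1$ otherwise. As $\bar\sigma\ge\sigma$, we have $n\le m_0$ and $\varrho\le n^{-2\sigma}$. In particular, $\epsilon^2n^{2\tau}=o(\varrho)$. Put $t_k=n^{-1/2}$ for $n<k\le2n$, and $t_k=0$ elsewhere. Since $2\bar\sigma+1\ge2s$, (\ref{eq:coord}) gives $\epsilon^2\sum_kv_k\omega_{T_k}(t_k)\gtrsim\varrho$.

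Use the priors of Section \ref{s:lower}. For any small enough constant $c>0$, we can decrease $\eta$ so that $\E\,d^2(\mu)=c\varrho$. By (\ref{eq:conc}), $\Var\,d^2(\mu)\lesssim\epsilon^2n^{2\tau}\varrho=o(\varrho^2)$. So $c\varrho/2\le d^2(\mu)\le2c\varrho$ with probability tending to one. On this event, write $\mu=b\theta$, where $b\in\Bsw$ attains the minimum in (\ref{eq:d}). Then $\theta_k=\theta_k^0$ outside $]n,2n]$, and
\[
\sum_kk^{2\sigma}(\theta_k-\theta_k^0)^2\lesssim n^{2\sigma}d^2(\mu)\le2c .
\]
For small $c$, the signal $\theta$ therefore satisfies the smoothness condition, and $r_\epsilon^2\ge c\varrho/2$.\fin

\begin{thebibliography}{99}

\bibitem{Baraud} Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli}, 8:577--606, 2002.

\bibitem{CL} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39:1012--1041, 2011.

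\bibitem{Cavalier} L. Cavalier. Inverse problems in statistics. In \emph{Inverse Problems and High-Dimensional Estimation}, Lecture Notes in Statistics 203. Springer, 2011.

\bibitem{DC} S. H. Dharmawan and P. Chin. When is membership graded? Identifiability and resolution limits of a graded Gaussian mixture model. arXiv:2611.21863, 2026.

\bibitem{DL} D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. \emph{Ann. Statist.}, 19:633--667, 1991.

\bibitem{HK} P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.}, 46:2844--2870, 2018.

\bibitem{ISS} Yu. I. Ingster, T. Sapatinas and I. A. Suslina. Minimax signal detection in ill-posed inverse problems. \emph{Ann. Statist.}, 40:1524--1549, 2012.

\bibitem{KMWB} L. Kania, T. Manole, L. Wasserman and S. Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717, 2025.

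\bibitem{Kroll} M. Kroll. Rate optimal estimation of quadratic functionals in inverse problems with partially unknown operator and application to testing problems. \emph{ESAIM Probab. Stat.}, 23:524--551, 2019.

\bibitem{LLM} B. Laurent, J.-M. Loubes and C. Marteau. Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. \emph{Electron. J. Stat.}, 6:91--122, 2012.

\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113:221--253, 1999.

\bibitem{Lindsay} B. G. Lindsay. Moment matrices: applications in mixtures. \emph{Ann. Statist.}, 17:722--740, 1989.

\bibitem{MS17} C. Marteau and T. Sapatinas. Minimax goodness-of-fit testing in ill-posed inverse problems with partially unknown operators. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 53:1675--1718, 2017.

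\bibitem{MS} C. Marteau and T. Sapatinas. Minimax testing in a statistical inverse problem with unknown operator. arXiv:2509.01567, 2025.

\bibitem{NLRH} H. Nguyen, D. Le, A. Rinaldo and N. Ho. On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179, 2026.

\bibitem{PW} Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

\bibitem{SJ} S. Schluttenhofer and J. Johannes. Adaptive minimax testing in inverse Gaussian sequence space models. arXiv:2002.07623, 2020.

\bibitem{Szego} G. Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society, 1975.

\bibitem{WY} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48:1981--2007, 2020. Section numbers refer to arXiv:1807.07237.

\end{thebibliography}

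\end{document}
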